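\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Beyond the $T^{-1/2}$ Rate: Instance-Optimal Queue Length Regret\\ for Contextual Queueing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
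\maketitle

\begin{abstract}
In a contextual queueing bandit, a scheduler learns logistic service rates while it serves a queue. The best known bounds on the queue length regret at horizon $T$ are $\widetilde{\cl O}(T^{-1/2})$, and this exponent is optimal in the worst case. We show that every fixed instance allows a faster rate, and we determine that rate. Our algorithm, CQB-OD, keeps the worst-case rate and has regret $o(T^{-1/2})$ on every instance. For every context distribution, its regret is $\cl O(1/T)$ at Lebesgue-almost every parameter, with no margin, density or diversity condition. We also find the optimal coefficient of $1/T$. It is the value of an experimental design problem whose budget is the service capacity, and CQB-OD attains it to within any prescribed factor larger than one. Two lower bounds show that the rate is locally optimal and that no policy improves the coefficient on a set of positive measure. The main tool is Alexandrov's theorem, which applies because the oracle's expected queue length is semiconcave in the parameter.
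\end{abstract}

\section{Introduction}

Data centers, support desks and language-model services must decide which waiting job to process next, and on which server. The chance that an attempt succeeds depends on both choices, and it often has to be estimated from earlier attempts. Queueing bandits \citep{ksjs} model this problem with finitely many unknown rates. Contextual queueing bandits \citep{bkl} let the rate be a logistic function of job-server features. Performance is measured by the queue length regret $R_T$, the expected number of extra jobs waiting in round $T$ relative to an oracle that knows the rates.

For i.i.d.\ contexts, \citet{bkl} and \citet{bsl} proved $R_T=\widetilde{\cl O}(T^{-1/4})$. \citet{bla} reached $\widetilde{\cl O}(T^{-1/2})$ by stopping exploration shortly before a known horizon, and they gave an $\Omega(T^{-1/2})$ minimax lower bound. \citet{blb} then obtained the same rate without knowing the horizon, under a weaker slackness condition and without feature diversity.

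The hard instances behind the minimax bound change with $T$, since their servers differ by about $T^{-1/2}$. That bound therefore does not say how fast the regret can decay on a given system. We answer this question under assumptions weaker than those of \citet{bla}. Our results are the following.
\begin{itemize}
\item We give an algorithm, CQB-OD, with a finite-horizon guarantee that sharpens the main theorem of \citet{bla} and adapts to the instance (Theorem~\ref{thm:upper}). Its regret is $o(T^{-1/2})$ on every instance and $\cl O(1/T)$ at almost every parameter, whatever the context distribution (Corollary~\ref{cor:rates}).
\item We identify the optimal coefficient $C^*(\theta)$ of $1/T$. For any chosen $\gamma\in(0,1/2]$, CQB-OD satisfies $\limsup_T TR_T\le C^*(\theta)/(1-\gamma)$ almost everywhere. Every sequence of policies satisfies $\limsup_T TR_T\ge C^*(\theta)$ almost everywhere (Theorem~\ref{thm:lower}(b)).
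\item At every interior parameter, including the exceptional ones, a two-point lower bound matches our finite-horizon bound up to constants and an exponentially small term (Theorem~\ref{thm:lower}(a)).
\end{itemize}
Like the algorithm of \citet{bla}, ours is given $T$ and a slackness parameter. No horizon-free policy can satisfy our finite-horizon bound (Remark~\ref{rem:horizon}).

\section{Preliminaries}

\subsection{Model}
There are $K$ servers and one queue. Let $\cl X_t$ be the multiset of waiting contexts at the start of round $t$, with $\cl X_1=\emptyset$ and $Q(t)=|\cl X_t|$. In a nonempty round, the policy picks $(x_t,a_t)\in\cl X_t\times[K]$, which has a known feature vector $\phi_t=\phi(x_t,a_t)\in\R^d$. It then observes the departure indicator $D(t)$, a Bernoulli variable with mean $p_{\theta^*}(x_t,a_t)$, where
\[
p_\theta(x,a)=\mu(\ip{\phi(x,a)}{\theta}),\qquad \mu(z)=(1+e^{-z})^{-1},\qquad p_\theta(x)=\max_a p_\theta(x,a).
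\]
An empty round gives no observation, and we set $\phi_t=0$. At the end of round $t$, a job with context $x^{(t)}$ arrives with probability $\lambda\in(0,1)$, independently of the past. A policy may use a random seed, which we count as part of the history.

\subsection{Oracle policy and queue length regret}
The \emph{plug-in policy} $\pi_\vartheta$ serves a pair that maximizes $p_\vartheta$. It breaks ties in favor of the oldest job and the lowest server index. When the true parameter is $\theta$, the oracle is $\pi_\theta$, its queue length is $Q^*(t)$, and
\[
R_T(\pi;\theta)=\E_\theta[Q(T)-Q^*(T)].
\]
The \emph{gap} in round $t$ is $g_t=\max_{x\in\cl X_t}p_\theta(x)-p_\theta(x_t,a_t)$, with $g_t=0$ in an empty round. We write $\cl R_n(v)=R_{n+1}(\pi_{\theta+v};\theta)$ for the regret of using the wrong parameter $\theta+v$ for $n$ rounds.

\subsection{Assumptions}
Let $\Theta=\{\theta:\|\theta\|\le S\}$, where $\|\cdot\|$ is the Euclidean norm, and write $\|v\|_{\m A}^2=v\tp\m Av$.

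\begin{assumption}\label{as:bounded}
We have $\theta^*\in\Theta$. For all $x$, $a$ and $\theta\in\Theta$, we have $\|\phi(x,a)\|\le1$ and $\dot\mu(\ip{\phi(x,a)}{\theta})\ge1/\kappa$.
\end{assumption}
\begin{assumption}\label{as:iid}
The contexts $x^{(t)}$ are i.i.d.\ with an unknown law $\cl D$.
\end{assumption}
Below, $X$ and $X'$ are independent with law $\cl D$. The oracle's load is $\rho(\theta)=\lambda\E[1/p_\theta(X)]$.
\begin{assumption}\label{as:slack}
For a known $\eps>0$, the parameter $\theta^*$ lies in
$\Theta_\eps=\{\theta\in\Theta:(1-\rho(\theta))\,p_\theta(x)\ge\eps\text{ for all }x\}$.
\end{assumption}

Assumption~\ref{as:bounded} gives $\kappa\ge4$ and $1/\kappa\le p_\theta(x,a)\le1-1/\kappa$. \citet{bla} require $p_{\theta^*}(x)\ge\lambda+\eps$ for all $x$, which implies Assumption~\ref{as:slack} with the same $\eps$. The capacity condition $\rho(\theta^*)<1$ of \citet{blb} implies it with $\eps=(1-\rho(\theta^*))/\kappa$. We write $\Theta^\circ=\{\theta:\|\theta\|<S,\ \rho(\theta)<1\}$.

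Let $\Sigma=\E[K^{-1}\sum_a\phi(X,a)\phi(X,a)\tp]$. We exclude the trivial case $\Sigma=0$ and let $\sigma_0^2$ be the smallest \emph{positive} eigenvalue of $\Sigma$. The algorithm does not know $\sigma_0$, and $\Sigma$ may be singular. Almost surely all features lie in the range of $\Sigma$, so only the projection of $\theta^*$ on that range matters. The preimage of a null subset of the range under this projection is null in $\R^d$. We therefore carry out the analysis inside the range, where $\Sigma\succeq\sigma_0^2\Id$.

\subsection{Instance-dependent complexity}
Let $B(x)=\{\phi(x,a):a\in[K]\}$ and $h_\theta(B)=\max_{b\in B}\ip b\theta$. The regret rate is governed by the convex function
\[
M(\theta)=\E\,h_\theta(B(X))+\E\,h_\theta(B(X)\cup B(X')).
\]
Its first term reflects the choice of a server, and its second also reflects the choice between two jobs. Define
\[
\omega_\theta(v)=M(\theta)-2M(\theta+v)+M(\theta+2v),\qquad
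\Gamma_\theta(r)=\sup_v\,e^{-\|v\|_\Sigma^2/r^2}\,\omega_\theta(v).
\]
We also use the corresponding quantity for a single set, $\ell(B)=h_\theta(B)-2h_{\theta+v}(B)+h_{\theta+2v}(B)$. It satisfies $0\le\ell(B)\le2\|v\|$, so $0\le\omega_\theta(v)\le4\|v\|$.

The coefficient of $1/T$ involves the curvature of the plug-in regret. This curvature exists almost everywhere, for any $\cl D$.

\begin{proposition}\label{prop:curv}
Almost every $\theta\in\Theta^\circ$ is \emph{regular} in the sense of Appendix~\ref{app:curv}. At a regular $\theta$, the function $M$ has a second-order expansion and $\sup_{v\ne0}\omega_\theta(v)/\|v\|^2<\infty$. Moreover, there are positive semidefinite matrices $\m H_n\to\m H=\m H(\theta)$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item for each $n$, $\cl R_n(v)=\frac12\|v\|_{\m H_n}^2+o(\|v\|^2)$ as $v\to0$;
\item $\cl R_n(v)=\frac12\|v\|_{\m H}^2+o(\|v\|^2)$ as $v\to0$ and $n\to\infty$ jointly;
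\item $\m H=0$ if and only if $\nabla^2M(\theta)=0$.
\end{enumerate}
\end{proposition}

A \emph{design} is a kernel $w(a|x)$ that assigns each job to a random server until the job departs. Its load and its Fisher information per round are
\[
\rho_\theta(w)=\lambda\,\E\sum_a\frac{w(a|X)}{p_\theta(X,a)},\qquad
\m I_\theta(w)=\lambda\,\E\sum_a w(a|X)\,(1-p_\theta(X,a))\,\phi(X,a)\phi(X,a)\tp.
\]
For regular $\theta$, set
\begin{equation}\label{eq:cstar}
C^*(\theta)=\inf\Big\{\tfrac12\tr\big(\m H(\theta)\,\m I_\theta(w)^{-1}\big):\ \rho_\theta(w)\le1,\ \m I_\theta(w)\succ0\Big\}.
\end{equation}
The oracle's assignment $w_\theta$ has load $\rho(\theta)<1$. Mixing it with a small share of the uniform design gives a feasible design, so $C^*(\theta)<\infty$. Since $\m I_\theta(w)\preceq\Id$, we have $C^*(\theta)>0$ exactly when $\nabla^2M(\theta)\ne0$. For example, suppose that $d\ge2$ and that the joint law of the $K$ features is rotation invariant. Then $M$ is a positive multiple of $\|\theta\|$, and $C^*>0$ almost everywhere.

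\section{Improved queue length regret via optimal design}\label{sec:upper}

\subsection{Motivation and comparison with previous works}
\citet{bla} and \citet{blb} bound the gap by the width of a confidence interval, which is of order $T^{-1/2}$. An estimation error costs nothing, however, unless it changes a decision. We show that an error $v$ costs at most a constant times $\omega_{\theta^*}(v)$, which is quadratic in $v$ at almost every parameter.

Once the cost is quadratic, the leading term depends on how much information the learner collects. We keep the exploration cutoff of \citet{bla}, because a backlog that is cleared before round $T$ is free. Before the cutoff, the learner can thus spend all of its spare capacity on informative assignments. This is the constraint $\rho_\theta(w)\le1$ in \eqref{eq:cstar}.

\subsection{Proposed algorithm}
Fix $\gamma\in(0,1/2]$ and let
\[
N=\lfloor\gamma\eps T/128\rfloor,\qquad \tau_1=3N+1,\qquad \tau_2=\tau_1+\lceil(1-\gamma)T\rceil.
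\]
For $i=1,2,3$, \emph{block $i$} consists of the arrivals in rounds $(i-1)N+1,\dots,iN$. An MLE is a maximizer of the logistic likelihood over $\Theta$. All estimates are computed in the span of the features sampled in block 1, using an orthonormal basis $(e_i)$ that depends only on this subspace.

\begin{algorithm}[ht]
\caption{CQB-OD, with inputs $T,S,\eps,\gamma$}\label{alg}
\begin{description}[leftmargin=1.5em,itemsep=2pt]
\item[Phase 1 (random exploration, $t\le\tau_1$).] If a job arrived in the previous round, serve it on a uniformly random server and record the outcome as a sample of its block. Otherwise serve any waiting job. At the end of the phase, compute the MLE $\tilde\theta$ from block 1 and the design $\hat w$ from \eqref{eq:design}.
\item[Phase 2 (designed exploration).] Assign each job $x$ that arrives in round $\tau_1$ or later to a server drawn from $\hat w(\cdot|x)$. Serve these jobs in order of arrival and record every outcome. If none of them is waiting, serve any older job without recording. Move to Phase 3 in the first round $\tau>\tau_1$ with $\tau>\tau_2$ or $Q(\tau)\ge5N$.
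\item[Phase 3 (plug-in, $t\ge\tau$).] Compute the MLE $\hat\theta$ from the samples of block 3 and Phase 2. Follow $\pi_{\hat\theta}$.
\end{description}
\end{algorithm}

To compute the design, the algorithm first estimates $\m H$ by simulation. Let $n_T=\lceil\log T\rceil$ and $\delta_T=T^{-1/8}$, and cut block 2 into $\lfloor N/n_T\rfloor$ segments of $n_T$ rounds. On the arrivals of each segment, simulate $\pi_{\tilde\theta+\delta_Tz}$ from an empty queue with departure probabilities $p_{\tilde\theta}$. Let $\hat L(z)$ be the average final queue length, or zero if there is no segment. Let $\hat{\m H}$ be the positive semidefinite part of the matrix with entries
\[
\delta_T^{-2}\big(\hat L(e_i+e_j)-\hat L(e_i)-\hat L(e_j)+\hat L(0)\big).
\]
Define $\hat\rho(w)$ and $\hat{\m I}(w)$ from $\rho_{\tilde\theta}(w)$ and $\m I_{\tilde\theta}(w)$ by replacing $\lambda\E$ with $N^{-1}$ times the sum over the jobs of block 2. Let $\hat{\m I}_0=T^{-1}\sum\dot\mu(\ip{\phi_t}{\tilde\theta})\phi_t\phi_t\tp$, summed over the samples of block 1. Finally, divide the cube $[-1,1]^{dK}$ of feature tuples into $\lfloor T^{1/(2dK)}\rfloor^{dK}$ equal cubes, and let $\cl W_T$ be the set of designs that are constant on each of these cells. The design solves the convex program
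\begin{equation}\label{eq:design}
\hat w\in\arg\min\Big\{\tr\Big(\hat{\m H}\big(\hat{\m I}_0+(1-\gamma)\hat{\m I}(w)\big)^{-1}\Big):\ w\in\cl W_T,\ \hat\rho(w)\le1\Big\}.
\end{equation}
If the program is infeasible, $\hat w$ is uniform.

To state the guarantee, put
\[
\Lambda=\log\Big(1+\frac{512}{\gamma\lambda\eps\sigma_0^2}\Big),\qquad
r_T=2\kappa\sqrt{\frac{d\Lambda}{\lambda N}},\qquad
\nu_T=4T\exp\Big(d\Lambda-\frac{\lambda\eps^2\sigma_0^2N}{2\kappa^2}\Big).
\]
As functions of $T$, these satisfy $r_T\asymp T^{-1/2}$ and $\nu_T=e^{-\Omega(T)}$. The letter $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:bounded}--\ref{as:slack}, the regret $R_T$ of Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item For every $T\ge128/(\gamma\eps)$,
\[
R_T\le C\min\Big\{\frac{\log(e/\eps)}{\eps^2}\,\frac{r_T}{\sigma_0},\ \frac{\Gamma_{\theta^*}(r_T)}{\eps^8}\Big\}+\nu_T.
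\]
\item For every regular $\theta^*\in\Theta_\eps$, and hence for almost every $\theta^*\in\Theta_\eps$,
\[
\limsup_{T\to\infty}\,TR_T\le\frac{C^*(\theta^*)}{1-\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rates}
Fix any $\cl D$, $\phi$ and $\lambda$. Then $R_T=o(T^{-1/2})$ for every $\theta^*\in\Theta_\eps$, and $R_T=\cl O(1/T)$ for almost every $\theta^*\in\Theta_\eps$. Further, let $\Delta$ be the least positive difference among the numbers $\ip b{\theta^*}$ with $b\in B(X)\cup B(X')$, or $\infty$ if there is none. If $\P(\Delta\le u)=\cl O(u^\alpha)$, then $R_T=\cl O(T^{-(1+\alpha)/2})$. If $\cl D$ has finite support, then $R_T=e^{-\Omega(T)}$.
\end{corollary}

\begin{remark}
Theorem 1 of \citet{bla} bounds $R_T$ by a constant times
\[
\Big(\frac{d+\log T}{\lambda\eps\sigma_0^4}+\frac{\kappa^2d\log T}{\lambda\eps^3\sigma_0^2}+\frac{\log T}{\lambda\eps}+\frac{\log T}{\eps^2}\Big)\frac{\kappa\sqrt{d\log T}}{\sigma_0\sqrt{\lambda\eps T}}.
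\]
Take $\gamma=1/2$ and $T\ge C\kappa^2d\log T/(\lambda\eps^3\sigma_0^2)$, a condition that their theorem also needs up to a logarithmic factor. Then $\nu_T\le1/T$. The first bound in (a) replaces their whole bracket by $\eps^{-2}\log(e/\eps)$, and the remaining $\log T$ by $\Lambda$. The worst-case bound of \citet{blb} does not involve $\sigma_0$, so its dependence on the model parameters is not comparable with ours. Our improvement over that bound is in the dependence on $T$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}
The proof uses five lemmas, which are proved in Appendix~\ref{app:upper}. The first concerns the workload potential of \citet{blb}. For $\theta\in\Theta_\eps$, let
\[
p_0=\inf_xp_\theta(x),\qquad Y(\cl Y)=\sum_{x\in\cl Y}\frac{p_0}{p_\theta(x)},\qquad \Phi=e^{\eps Y/2},\qquad \beta=e^{-\eps^2/8}.
\]
Note that $|\cl Y|/\kappa\le Y(\cl Y)\le|\cl Y|$. Let $\E_t$ denote expectation given the past and the pair chosen in round $t$.

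\begin{lemma}\label{lem:drift}
Let $\theta\in\Theta_\eps$. In a nonempty round, $\E_tY(\cl X_{t+1})\le Y(\cl X_t)-\eps+g_t$. If also $g_t\le\eps/2$, then $\E_t\Phi(\cl X_{t+1})\le\beta\Phi(\cl X_t)$. For $\|v\|\le\eps$, the policy $\pi_{\theta+v}$ has $g_t\le\|v\|/2$, and from an empty start it has $\E\Phi(\cl X_t)\le33\eps^{-2}$. In particular, $\E Q^*(t)\le\bar Q:=2\kappa\eps^{-1}\log(33\eps^{-2})$.
\end{lemma}

Let $V_n(\cl Y)$ be the expected queue length after $n$ oracle rounds from state $\cl Y$, and let $F_n=V_n(\emptyset)$. Put $\psi_{t,n}=\E_tV_n(\cl X_{t+1})-V_{n+1}(\cl X_t)$. Telescoping gives the policy-switching decomposition of \citet{bkl}:
\begin{equation}\label{eq:decomp}
R_T(\pi;\theta)=\sum_{t=1}^{T-1}\E\,\psi_{t,T-1-t}.
\end{equation}
We need to bound its terms from both sides.

\begin{lemma}\label{lem:switch}
For every $\theta\in\Theta$, the sequence $F_n$ is nondecreasing, $\psi_{t,0}=g_t$, and $\psi_{t,n+1}\ge\psi_{t,n}/\kappa\ge0$. Hence, for every policy and $1\le k<T$,
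\begin{equation}\label{eq:back}
\E g_{T-1}\le R_T,\qquad R_{T-k}+\sum_{t=T-k}^{T-1}\E g_t\le\kappa^kR_T.
\end{equation}
If $\theta\in\Theta_\eps$, then also $\psi_{t,n}\le g_t\min\{1,\beta^n\Phi(\cl X_t)\}$.
\end{lemma}

The next lemma charges the plug-in policy only for its wrong decisions.

\begin{lemma}\label{lem:plugin}
For $\theta\in\Theta_\eps$, $\|v\|\le\eps$ and all $n$,
\[
\cl R_n(v)\le C\min\{\eps^{-2}\log(e/\eps)\|v\|,\ \eps^{-8}\omega_\theta(v)\}.
\]
\end{lemma}

The last two lemmas describe the error $\hat v=\hat\theta-\theta^*$. Let $\cl E$ be the event that, for block 1 and for block 3, the sum of $\phi_t\phi_t\tp$ over the samples of the block dominates $\m V_0=\lambda N\Sigma/2$. On $\cl E$, the algorithm works in the whole range of $\Sigma$.

\begin{lemma}\label{lem:est}
We have $\P(\cl E^c)\le2de^{-\lambda N\sigma_0^2/8}$ and, for all $u\ge0$,
\[
\P\Big(\cl E,\ \|\hat v\|_\Sigma^2>\frac{2\kappa^2}{\lambda N}\Big(\frac{d\Lambda}2+u\Big)\Big)\le e^{-u}.
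\]
Consequently, $\E[e^{\|\hat v\|_\Sigma^2/r_T^2}\m 1_{\cl E}]\le3$. The same bounds hold for $\tilde\theta-\theta^*$.
\end{lemma}

\begin{lemma}\label{lem:eff}
If $\theta^*\in\Theta_\eps$ is regular, there are random variables $Z_T\ge0$ such that $\frac T2\|\hat v\|_{\m H}^2=Z_T+o_P(1)$ and $\limsup_T\E Z_T\le C^*(\theta^*)/(1-\gamma)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Phase 3 starts in a round $\tau\le(1-\gamma)T+6N\le(1-\gamma/2)T$, and $Q(\tau)\le5N$. Let $\sigma\ge\tau$ be its first empty round. If $\|\hat v\|\le\eps$, then Lemma~\ref{lem:drift} and $\Phi\ge1$ give
\[
\P(\sigma-\tau>\gamma T/4\mid\text{history before }\tau)\le\beta^{\gamma T/4}e^{5\eps N/2}\le e^{-\eps N}.
\]
Let $\cl E'=\cl E\cap\{\|\hat v\|\le\eps\}\cap\{\sigma-\tau\le\gamma T/4\}$. By Lemma~\ref{lem:est},
\[
1-\P(\cl E')\le2de^{-\lambda N\sigma_0^2/8}+\exp\Big(\frac{d\Lambda}2-\frac{\lambda\eps^2\sigma_0^2N}{2\kappa^2}\Big)+e^{-\eps N}\le\frac{\nu_T}T.
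\]
On $\cl E'$, the algorithm runs $\pi_{\hat\theta}$ from an empty queue for $T-\sigma\ge\gamma T/4$ rounds. Given the history before $\sigma$, the mean of $Q(T)$ is then $F_{T-\sigma}+\cl R_{T-\sigma}(\hat v)$. We have $F_{T-\sigma}\le F_{T-1}=\E Q^*(T)$, and $Q(T)\le T$ always. Therefore
\begin{equation}\label{eq:reduce}
R_T\le\E[\cl R_{T-\sigma}(\hat v)\m 1_{\cl E'}]+\nu_T.
\end{equation}

For (a), apply Lemma~\ref{lem:plugin} to \eqref{eq:reduce}. Then use the moment bound of Lemma~\ref{lem:est} together with
\[
\|v\|\le(r_T/\sigma_0)\,e^{\|v\|_\Sigma^2/r_T^2},\qquad \omega_{\theta^*}(v)\le\Gamma_{\theta^*}(r_T)\,e^{\|v\|_\Sigma^2/r_T^2}.
\]

For (b), let $U_T=T\cl R_{T-\sigma}(\hat v)\m 1_{\cl E'}$. By Lemma~\ref{lem:plugin} and regularity, $U_T=\cl O(T\|\hat v\|^2\m 1_{\cl E})$. Hence $(U_T)$ is uniformly integrable by Lemma~\ref{lem:est}. Proposition~\ref{prop:curv}(ii) and Lemma~\ref{lem:eff} give $U_T=Z_T+o_P(1)$. Since $(U_T-Z_T)^+\le U_T$, it follows that $\E(U_T-Z_T)^+\to0$. By \eqref{eq:reduce}, $\limsup_TTR_T\le\limsup_T\E Z_T$, which proves (b).
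\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
A finite convex function on $\R^d$ satisfies $M(\theta+v)=M(\theta)+M'(\theta;v)+o(\|v\|)$ at every point, where the directional derivative $M'(\theta;\cdot)$ is positively homogeneous. The first-order terms cancel in $\omega_\theta$, so $\omega_\theta(v)=o(\|v\|)$. Together with $\omega_\theta(v)\le4\|v\|$, this gives $\Gamma_\theta(r)=o(r)$ and the first claim. The second claim is part (b).

If $\Delta>4\|v\|$, then $s\mapsto h_{\theta^*+sv}(B)$ is affine on $[0,2]$ for both sets $B$ in the definition of $M$, and so $\ell(B)=0$. Thus $\omega_{\theta^*}(v)\le4\|v\|\,\P(\Delta\le4\|v\|)$. This gives $\Gamma_{\theta^*}(r)=\cl O(r^{1+\alpha})$ and $\Gamma_{\theta^*}(r)=e^{-\Omega(1/r^2)}$ in the last two cases.
\end{proof}

\section{Queue length regret lower bound analysis}\label{sec:lower}

Our lower bounds hold for every context distribution and feature map. The policies may know $\cl D$, $\lambda$ and $T$.

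\begin{theorem}\label{thm:lower}
Fix any $\cl D$, $\phi$ and $\lambda$ satisfying Assumptions~\ref{as:bounded} and~\ref{as:iid}.
\begin{enumerate}[label=(\alph*)]
\item There are $c,T_0>0$, depending only on $\lambda,\eps,\kappa,S$, with the following property. If $\theta\in\Theta_\eps$, $\theta+2v\in\Theta$ and $T>T_0$, then every policy $\pi$ satisfies
\[
R_T(\pi;\theta)+R_T(\pi;\theta+2v)\ge c\,e^{-\kappa\lambda KT\|v\|_\Sigma^2}\,\omega_\theta(v).
\]
\item Every sequence of policies $(\pi^T)$ satisfies, for almost every $\theta\in\Theta^\circ$,
\[
\limsup_{T\to\infty}\,TR_T(\pi^T;\theta)\ge C^*(\theta).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Following \citet{cl} and \citet{zcdl}, measure the difficulty of $\theta$ by
\[
\mathfrak R_T(\theta)=\sup_{\theta'}\inf_\pi\max\{R_T(\pi;\theta),R_T(\pi;\theta')\},
\]
where $\theta'$ ranges over any fixed neighborhood of $\theta$ in $\Theta$. Let $\theta\in\Theta_\eps$ with $\|\theta\|<S$. Vectors $v$ outside a fixed ball contribute only $e^{-\Omega(T)}$ to $\Gamma_\theta((\kappa\lambda KT)^{-1/2})$. Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a) therefore show that CQB-OD has regret at most $c_1\mathfrak R_{\lfloor c_2T\rfloor}(\theta)+e^{-\Omega(T)}$, where $c_1,c_2>0$ do not depend on $T$ or $\theta$.
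\end{remark}

\begin{remark}\label{rem:horizon}
Theorem~\ref{thm:upper}(a) requires a known horizon, for the reason found by \citet{ksjs}. Take one context and two servers. Consider two instances that differ only in the rate of server 2, which is the worse server in the first instance and the better one in the second. CQB-OD has exponentially small regret on both. Suppose that a horizon-free policy has $\sum_tR_t<\infty$ on the first. By \eqref{eq:back}, its expected number of uses of server 2 is finite there, so the laws of the infinite history under the two instances have finite KL divergence. On the second instance, it then uses server 2 finitely often with positive probability, and $\sum_tR_t=\infty$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}
The next three lemmas are proved in Appendix~\ref{app:lower}. The first is a testing bound.

\begin{lemma}\label{lem:test}
Let $P$ and $P'$ be the laws of the history before a round $t\le T$ under parameters $\theta$ and $\theta+2v$ in $\Theta$. If $P(G)\ge1/2$, then $(P\wedge P')(G)\ge\frac12\exp(-2-\kappa\lambda KT\|v\|_\Sigma^2)$.
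\end{lemma}

The second says that, near a regular parameter, every scheduling policy pays at least the quadratic loss of some point estimate.

\begin{lemma}\label{lem:quad}
Let $\theta$ be regular and $n\ge1$. There is a function $\eta_n$, with $\eta_n(\delta)\to0$ as $\delta\to0$, for which the following holds. For all small $\delta$, one can measurably assign to each policy $\pi$ a vector $m$ with $\|m\|\le\delta$ such that
\[
R_{n+1}(\pi;\theta+u)\ge\tfrac12\|u-m\|_{\m H_n}^2-\eta_n(\delta)\delta^2\qquad\text{for all }\|u\|\le\delta.
\]
\end{lemma}

The third says that a policy that clears its jobs collects no more information than a design of load at most one. Let $\m J_T(\vartheta)=\E_\vartheta\sum_{t<T}\dot\mu(\ip{\phi_t}\vartheta)\phi_t\phi_t\tp$ be the Fisher information of the history, and let $\cl I_\theta=\{\m I_\theta(w):\rho_\theta(w)\le1\}$. The set $\cl I_\theta$ is convex.

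\begin{lemma}\label{lem:info}
Fix $\theta\in\Theta^\circ$. Uniformly over policies and $\vartheta\in\Theta$, the distance from $\m J_T(\vartheta)/T$ to $\cl I_\theta$ is $\cl O\big(\|\vartheta-\theta\|+(1+\E_\vartheta Q(T))/T\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $T_0=n=\lceil2\bar Q\rceil+4$. Since $\omega_\theta(v)\le4S$, we may assume that $R_T(\pi;\theta)\le\kappa^{-n}$. Then \eqref{eq:back} gives $\E_\theta Q(T-n)\le\bar Q+1$. The event $G=\{Q(T-n)\le n-3\}$ thus has probability at least $1/2$ under $\theta$, and Lemma~\ref{lem:test} applies with $t=T-n$.

Extend each history in $G$ as follows. In rounds $T-n,\dots,T-4$, no job arrives and every attempt succeeds, so round $T-3$ is empty. Then use one of two endings:
\begin{itemize}[nosep]
\item no job arrives in round $T-3$, and one arrives in round $T-2$;
\item jobs arrive in both rounds, and the attempt in round $T-2$ fails.
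\end{itemize}
Each prescribed arrival indicator has probability at least $\lambda(1-\lambda)$. Each prescribed service outcome has probability at least $1/\kappa$ under both parameters, whatever the contexts and actions. Hence, for each ending, the two laws of the history before round $T-1$ dominate a common measure of mass
\[
c'=(\lambda(1-\lambda)/\kappa)^n\,(P\wedge P')(G),
\]
under which the waiting contexts are i.i.d.\ from $\cl D$.

The set $B$ of features available in round $T-1$ is $B(X)$ for the first ending and $B(X)\cup B(X')$ for the second. For any choice $b\in B$, the gaps under the two parameters add up to at least
\begin{equation}\label{eq:twogaps}
\kappa^{-1}\big(h_\theta(B)+h_{\theta+2v}(B)-2\ip b{\theta+v}\big)\ge\ell(B)/\kappa.
\end{equation}
By the first inequality in \eqref{eq:back}, the two regrets add up to at least $c'\omega_\theta(v)/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
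For a rational $c>0$ and an integer $T_1$, let
\[
E=\{\vartheta\in\Theta^\circ:\ TR_T(\pi^T;\vartheta)\le c\text{ for all }T\ge T_1\}.
\]
There are countably many such sets, and almost every point of each is a regular point of Lebesgue density one. It suffices to prove $C^*(\theta)\le c$ at such a point $\theta$. Choose $\eps>0$ so that $\Theta_\eps$ contains a neighborhood of $\theta$.

Fix $A>0$ and $n\ge1$, and let $\delta=A/\sqrt T$. Draw $\vartheta=\theta+u$, where $u/\delta$ has a fixed smooth, rotation-invariant density supported in the unit ball, with finite Fisher information $c_d\Id$. Because $\theta$ is a density point, $\P(\vartheta\in E)\to1$. All $o(1)$ terms below refer to $T\to\infty$ with $A$ and $n$ fixed.

\emph{Step 1: the queue empties shortly before $T$.} Let $\sigma$ be the first empty round in $[T-2n,T-n]$, with $\sigma=\infty$ if there is none. For $\vartheta\in E$, sum the drift bound of Lemma~\ref{lem:drift} over the rounds of this interval that precede $\sigma$. With \eqref{eq:back}, this gives
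\[
\eps n\,\P_\vartheta(\sigma=\infty)\le\E_\vartheta Q(T-2n)+\sum_{t=T-2n}^{T-1}\E_\vartheta g_t\le\bar Q+\kappa^{2n}c/T.
\]

\emph{Step 2: the policy yields an estimator.} On $\{\sigma<\infty\}$, the history before $\sigma$ determines a policy for the remaining $k=T-\sigma\in[n,2n]$ rounds, started from an empty queue. Let $m$ be the vector that Lemma~\ref{lem:quad} assigns to this policy, and let $m=0$ if $\sigma=\infty$. The terms of \eqref{eq:decomp} are nonnegative. Those with $t\ge\sigma$ add up, in conditional expectation, to the regret of this remaining policy. Since $T\|u-m\|^2\le4A^2$, we obtain, uniformly over $\vartheta\in E$ in the support of the prior,
\[
c\ge\frac T2\E_\vartheta\|u-m\|_{\m H}^2-2A^2\zeta_n-o(1),\qquad
\zeta_n=\sup_{k\ge n}\|\m H_k-\m H\|+\frac{\|\m H\|\bar Q}{\eps n}.
\]
The scaled loss is bounded and $\P(\vartheta\notin E)\to0$. The same inequality therefore holds with $\E_\vartheta$ replaced by the expectation $\E$ under the whole prior.

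\emph{Step 3: the estimator has limited accuracy.} On $E$ we have $\E_\vartheta Q(T)\le\bar Q+c/T$, and $\|\m J_T(\vartheta)\|\le T$ everywhere. By Lemma~\ref{lem:info} and convexity, $\E\m J_T(\vartheta)/T=\m I_\theta(w_T)+o(1)$ for designs $w_T$ with $\rho_\theta(w_T)\le1$. Fix a design $w_0$ that is feasible in \eqref{eq:cstar}, and let $\eta=2c_d/(A^2\lambda_{\min}(\m I_\theta(w_0)))$. For large $T$,
\[
\frac{\E\m J_T(\vartheta)+c_d\delta^{-2}\Id}T\preceq\m I_\theta(w_T)+\eta\,\m I_\theta(w_0)=(1+\eta)\,\m I_\theta\Big(\frac{w_T+\eta w_0}{1+\eta}\Big).
\]
The last design is feasible in \eqref{eq:cstar}. The van Trees inequality (Lemma~\ref{lem:vt}) now gives $\frac T2\E\|u-m\|_{\m H}^2\ge C^*(\theta)/(1+\eta)$.

Steps 2 and 3 give $c\ge C^*(\theta)/(1+\eta)-2A^2\zeta_n$. Let $n\to\infty$ and then $A\to\infty$.
\end{proof}

\section{Conclusion}
With a known horizon, every fixed contextual queueing bandit admits regret $o(T^{-1/2})$. The second differences of one convex function determine the optimal rate, which is $\cl O(1/T)$ at almost every parameter. The optimal coefficient is the value of the design problem \eqref{eq:cstar}. Our bound on the coefficient is asymptotic, and we do not quantify how large $T$ must be to approach it. We have also not optimized the factor $\eps^{-8}$, and we report no experiments. The best instance-dependent rate for horizon-free policies remains to be determined.

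\appendix

\section{Related work}

\paragraph{Queueing and contextual queueing bandits.}
The closest results are the $\widetilde{\cl O}(T^{-1/2})$ bounds of \citet{bla} and \citet{blb}. From the former we take the exploration cutoff and the idea of testing through the last service decision. From the latter we take the workload potential. The decomposition \eqref{eq:decomp}, and the bound on its terms by a gap times a survival probability, are due to \citet{bkl}. In a nonpreemptive model, \citet{cbl} learn, clear the queue and then commit to an estimated model, which gives regret $\widetilde{\cl O}(T^{-1/2})$. Faster decay was known for finitely many well-separated rates \citep{ksjs,kajs}. The oracle's optimality is a case of the $c\mu$ rule, and Lemma~\ref{lem:switch} is a quantitative form of the interchange argument of \citet{bvw}.

\paragraph{Fast rates and experimental design.}
Margin conditions are known to give fast rates for plug-in decisions \citep{at,hkm}. A smooth prior gives Bayesian simple regret of order $1/T$ in multi-armed bandits \citep{kakq}. \citet{yy} relate local minimax risk in linear stochastic optimization to the local geometry of the value function. The criterion $\tr(\m H\m I^{-1})$ is classical in experimental design, and it appears in smooth decision problems in \citet{wsj} and \citet{tf}. Theorem~\ref{thm:lower}(b) is modeled on the theorem of \citet{lc} that superefficiency is confined to a null set. In our setting the loss is not assumed to be smooth, the decision is an adaptive scheduling policy, and the feasible experiments are determined by the queue.

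\section{Deferred proofs for Sections 2 and~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:drift}}
In a nonempty round, the increment of $Y$ lies in $[-1,1]$. Its conditional mean is
\[
p_0\rho(\theta)-p_0\frac{p_\theta(x_t,a_t)}{p_\theta(x_t)}\le-p_0(1-\rho(\theta))+g_t\le-\eps+g_t.
\]
If $g_t\le\eps/2$, Hoeffding's lemma bounds the mean growth factor of $\Phi$ by $e^{-\eps^2/4+\eps^2/8}=\beta$.

Let $b^*$ be a best available feature. Under $\pi_{\theta+v}$, the bound $\dot\mu\le1/4$ gives
\[
4g_t\le\ip{b^*-\phi_t}\theta\le\ip{\phi_t-b^*}v\le2\|v\|.
\]
In any round, $\Phi$ grows by a factor of at most $e^{\eps/2}\le2$, and $\Phi(\emptyset)=1$. Thus $\E\Phi(\cl X_{t+1})\le\beta\,\E\Phi(\cl X_t)+2$. Since $1-\beta\ge\eps^2/16$, we get $\E\Phi(\cl X_t)\le33\eps^{-2}$. Jensen's inequality gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:switch}}
In an empty round $\psi_{t,n}=0$, so consider a nonempty state $\cl Y$. Write $p_j$ for the best-server probability of job $j$. Call a job \emph{best} in a state if it maximizes $p_j$. The value $V_n$ depends only on the multiset of these probabilities, so tie-breaking does not affect it.

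Let $\cl Z$ be $\cl Y$ together with one round's possible arrival, and let $W_n(\cl Y)=\E V_n(\cl Z)$. Define
\[
\mathsf S_jf(\cl Y)=p_jf(\cl Y-j)+(1-p_j)f(\cl Y).
\]
These operators commute for distinct jobs, and $V_{n+1}(\cl Y)=\mathsf S_iW_n(\cl Y)$ if $i$ is best in $\cl Y$. For jobs $j,k$ with $p_k\ge p_j$, put
\[
\partial_n(\cl Y;j)=W_n(\cl Y)-W_n(\cl Y-j),\qquad \chi_n(\cl Y;j,k)=(\mathsf S_j-\mathsf S_k)W_n(\cl Y).
\]
Then $\partial_0=1$ and $\chi_0=p_k-p_j$. If $(j,a)$ is served in round $t$ and $k$ is best in $\cl X_t$, then
\begin{equation}\label{eq:split}
\psi_{t,n}=(p_j-p_\theta(j,a))\,\partial_n(\cl X_t;j)+\chi_n(\cl X_t;j,k).
\end{equation}

For $n\ge1$, $\partial_n(\cl Y;j)$ is the mean of $V_n(\cl Z)-V_n(\cl Z-j)$. This difference equals
\begin{equation}\label{eq:rec1}
\begin{cases}
(1-p_i)\partial_{n-1}(\cl Z;j)+p_i\partial_{n-1}(\cl Z-i;j)&\text{if some }i\ne j\text{ is best in }\cl Z,\\
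(1-p_j)\partial_{n-1}(\cl Z;j)+p_l\partial_{n-1}(\cl Z-j;l)&\text{otherwise.}
\end{cases}
\end{equation}
Here $l$ is best in $\cl Z-j$, so $p_l\le p_j$. The last term is absent if $\cl Z-j$ is empty.

For $j=k$ we have $\chi_n=0$. For $j\ne k$, $\chi_n(\cl Y;j,k)$ is the mean of $(\mathsf S_j-\mathsf S_k)V_n(\cl Z)$. Some $i\ne j$ is best in $\cl Z$, and $\mathsf S_jV_n(\cl Z)=\mathsf S_i\mathsf S_jW_{n-1}(\cl Z)$. Hence $(\mathsf S_j-\mathsf S_k)V_n(\cl Z)$ equals
\begin{equation}\label{eq:rec2}
\begin{cases}
(1-p_i)\chi_{n-1}(\cl Z;j,k)+p_i\chi_{n-1}(\cl Z-i;j,k)&\text{if }i\ne k,\\
(1-p_k)\chi_{n-1}(\cl Z;j,k)+p_k\chi_{n-1}(\cl Z-k;j,l)&\text{if }i=k.
\end{cases}
\end{equation}
Here $l$ is best in $\cl Z-k$, so $p_j\le p_l\le p_k$.

Each recursion applies a positive linear operator that does not depend on $n$. In particular $\partial_n,\chi_n\ge0$. Then \eqref{eq:rec1} shows that $V_n$ is monotone under inclusion, which gives $F_{n+1}=W_n(\emptyset)\ge F_n$. Since every failure probability is at least $1/\kappa$, we have $\partial_1\ge\partial_0/\kappa$ and $\chi_1\ge\chi_0/\kappa$. Applying the operators $n$ times gives $\partial_{n+1}\ge\partial_n/\kappa$ and $\chi_{n+1}\ge\chi_n/\kappa$. With \eqref{eq:split}, this proves the claims on $\psi_{t,0}$ and $\psi_{t,n+1}$. Inserting them in \eqref{eq:decomp} gives \eqref{eq:back}.

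Now let $\theta\in\Theta_\eps$ and $f_n=\min\{1,\beta^n\Phi\}$, so that $f_0=1$. An arrival followed by a best-server attempt on any job changes $Y$ by an amount in $[-1,1]$ with mean at most $-\eps$. As in Lemma~\ref{lem:drift}, it follows that $\E\,\mathsf S_if_{n-1}(\cl Z)\le f_n(\cl Y)$ for any choice of $i\in\cl Z$. Induction on \eqref{eq:rec1} and \eqref{eq:rec2} gives $\partial_n\le f_n$ and $\chi_n\le(p_k-p_j)f_n$. Substituting in \eqref{eq:split} proves the upper bound.\qed

\subsection{Proof of Lemma~\ref{lem:plugin}}
By \eqref{eq:decomp} and Lemmas~\ref{lem:drift} and~\ref{lem:switch},
\[
\cl R_n(v)\le\frac{\|v\|}2\sum_{k\ge0}\min\{1,33\eps^{-2}\beta^k\}\le C\eps^{-2}\log(e/\eps)\|v\|.
\]
For the second bound, run $\pi_{\theta+v}$ from an empty queue and let $\sigma\ge2$ be the next empty round. Define
\[
b_k(v)=\E\sum_{t=2}^k\m 1\{t<\sigma\}\,\psi_{t,k-t},\qquad z_j(v)=\P(Q(j+1)=0).
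\]
The process restarts in every empty round. Grouping the terms of \eqref{eq:decomp} by the most recent empty round gives
\begin{equation}\label{eq:renew}
\cl R_n(v)=\sum_{k=1}^nz_{n-k}(v)\,b_k(v).
\end{equation}
In round $t$, let $B$ be the union of the feature sets of the served job and of a best job. Since $\phi_t$ maximizes $\ip{\cdot}{\theta+v}$ on $B$,
\[
4g_t\le h_\theta(B)-\ip{\phi_t}\theta=h_\theta(B)-2h_{\theta+v}(B)+\ip{\phi_t}{\theta+2v}\le\ell(B).
\]
Draw $x^{(i)}$ in every round, whether or not a job arrives, and put $\ell_{ij}=\ell(B(x^{(i)})\cup B(x^{(j)}))$. Then $g_t\le\sum_{i\le j<t}\ell_{ij}$ and $\E\ell_{ij}\le\omega_\theta(v)$.

Condition on $x^{(i)}$ and $x^{(j)}$. In rounds $1$, $i$ and $j$, the potential $\Phi$ at most doubles. In every other round before $\sigma$, the conditioning does not change the transition law, so $\Phi$ contracts in mean by the factor $\beta$. Therefore
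\[
\E[\m 1\{t<\sigma\}\Phi(\cl X_t)\mid x^{(i)},x^{(j)}]\le8\beta^{t-4}.
\]
Using $\psi_{t,k-t}\le g_t\beta^{k-t}\Phi(\cl X_t)$ and summing over $i\le j<t\le k$, we obtain
\begin{equation}\label{eq:bk}
0\le b_k(v)\le Ck^3\beta^k\,\omega_\theta(v).
\end{equation}
The claim follows from \eqref{eq:renew} and $\sum_kk^3\beta^k\le C\eps^{-8}$.\qed

\subsection{Proof of Proposition~\ref{prop:curv}}\label{app:curv}

\emph{Regular parameters.} Fix $n$ and let $L_\pi(\vartheta)=\E_\vartheta Q(n+1)$ under a policy $\pi$. The likelihood ratio of the history with respect to $\vartheta=0$ is a product of at most $n$ factors $2\mu(\pm\ip{\phi_t}\vartheta)$. Hence the derivatives of $L_\pi$ up to order three are bounded by a constant $c_n$ that does not depend on $\pi$. By Lemma~\ref{lem:switch}, $F_n(\vartheta)=\min_\pi L_\pi(\vartheta)$ on $\Theta$. Thus $F_n(\vartheta)-c_n\|\vartheta\|^2$ is concave.

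Call $\theta\in\Theta^\circ$ \emph{regular} if both of the following hold:
\begin{itemize}[nosep]
\item $M$ and every $F_n$ have second-order expansions at $\theta$;
\item almost surely, distinct vectors of $B(X)\cup B(X')$ have distinct inner products with $\theta$.
\end{itemize}
The first condition holds almost everywhere by Alexandrov's theorem (Lemma~\ref{lem:alex}). The second holds almost everywhere by Fubini's theorem, because for fixed $X,X'$ it fails only on finitely many hyperplanes. At a regular point,
\begin{equation}\label{eq:omega}
\omega_\theta(v)=v\tp\nabla^2M(\theta)v+o(\|v\|^2).
\end{equation}
Together with $\omega_\theta(v)\le4\|v\|$, this shows that $\omega_\theta(v)/\|v\|^2$ is bounded. From now on, fix a regular $\theta$ and an $\eps$ with $\theta\in\Theta_\eps$.

\emph{Nearly optimal policies have nearly the same Hessian.} Let
\[
G_\pi(u)=L_\pi(\theta+u)-F_n(\theta+u)=R_{n+1}(\pi;\theta+u)\ge0.
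\]
We claim that $\nabla^2L_\pi(\theta)\to\nabla^2L_{\pi_\theta}(\theta)$ along any sequence of policies with $G_\pi(0)\to0$.

Let $\Delta_n$ be the least positive difference between the departure probabilities of the job-server pairs that arrive in the $n$ rounds, or $1$ if there is none. Its law does not depend on $\pi$. By \eqref{eq:back}, for every $\eta>0$,
\[
\P(g_t>0\text{ for some }t\le n)\le\P(\Delta_n\le\eta)+\kappa^nG_\pi(0)/\eta.
\]
So all gaps vanish with probability tending to one.

Couple $\pi$ and $\pi_\theta$ by using the same arrivals and the same uniform variables for the service outcomes. Suppose that all gaps vanish. By induction, the two queues hold the same multiset of best-server probabilities, select the same probability and see the same outcome in every round. By the second regularity condition, they also select the same feature vector. Finally,
\[
\nabla^2L_\pi(\theta)=\E_\theta\Big[Q(n+1)\Big(ss\tp-\sum_{t\le n}\dot\mu(\ip{\phi_t}\theta)\phi_t\phi_t\tp\Big)\Big],\qquad s=\sum_{t\le n}\big(D(t)-\mu(\ip{\phi_t}\theta)\big)\phi_t.
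\]
The integrand is bounded, and it agrees for the two policies with probability tending to one. This proves the claim.

Define
\[
\m H_n=\nabla^2L_{\pi_\theta}(\theta)-\nabla^2F_n(\theta),\qquad q_\pi(u)=G_\pi(0)+\ip{\nabla G_\pi(0)}u+\tfrac12u\tp\m H_nu.
\]
Since $G_{\pi_\theta}$ is minimized at $0$, we have $\m H_n\succeq0$. The claim, the bound on third derivatives and the expansion of $F_n$ give
\begin{equation}\label{eq:rigid}
G_\pi(u)=q_\pi(u)+o(\|u\|^2)\qquad\text{as }u\to0\text{ and }G_\pi(0)\to0,\text{ uniformly in }\pi.
\end{equation}

\emph{Part (i).} Take $\pi=\pi_{\theta+v}$. Then $G_\pi(v)=0$, and $G_\pi(0)=\cl R_n(v)\to0$ by Lemma~\ref{lem:plugin}. By \eqref{eq:rigid}, there is a number $\xi_v$ such that, uniformly in $|y|\le1$,
\[
0\le G_\pi(v+yv)=\xi_vy+\tfrac12y^2\|v\|_{\m H_n}^2+o(\|v\|^2).
\]
Taking $y=\pm\eta$ gives $|\xi_v|\le\eta\|v\|_{\m H_n}^2/2+o(\|v\|^2)/\eta$ for each $\eta\in(0,1]$. Hence $\xi_v=o(\|v\|^2)$, and $y=-1$ gives (i).

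\emph{Part (ii).} Under $\pi_{\theta+v}$, each job stays on one server and needs a geometric number of attempts. The unfinished work satisfies $\Xi_{t+1}=(\Xi_t-1)^++\xi_t$ with $\Xi_1=0$, where the $\xi_t$ are i.i.d.\ with some mean $\rho_v$. The queue is empty exactly when $\Xi_t=0$.

The success probability of a job $x$ lies in $[p_\theta(x)-\|v\|/2,\,p_\theta(x)]$. So, as $v\to0$, we have $\rho_v\to\rho(\theta)$ and $z_j(v)\to z_j(0)$ for each $j$. The recursion is monotone in $\xi_t$, which gives $z_j(v)\le z_j(0)$. When $\rho_v<1$, the work $\Xi_t$ increases stochastically to its stationary law, which has mass $1-\rho_v$ at zero. Thus
\[
1-\rho_v\le z_j(v)\le z_j(0),\qquad z_j(0)\downarrow1-\rho(\theta).
\]
It follows that $z_j(v)\to1-\rho(\theta)$ as $j\to\infty$ and $v\to0$ jointly.

Since $z_0=1$, part (i) and induction on \eqref{eq:renew} give matrices $\m B_k\succeq0$ with
\[
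b_k(v)=\tfrac12\|v\|_{\m B_k}^2+o(\|v\|^2),\qquad \m H_n=\sum_{k\le n}z_{n-k}(0)\,\m B_k.
\]
By \eqref{eq:bk}, the ratios $b_k(v)/\|v\|^2$ are bounded by a summable sequence, uniformly in $\|v\|\le\eps$. Dominated convergence now gives both $\m H_n\to\m H:=(1-\rho(\theta))\sum_k\m B_k$ and (ii).

\emph{Part (iii).} If $\nabla^2M(\theta)=0$, then \eqref{eq:bk} and \eqref{eq:omega} give $\m H=0$. For the converse, apply \eqref{eq:twogaps} with $v/2$ in place of $v$, and note that $\pi_{\theta+v}$ has zero gap under $\theta+v$. In $b_2$, keep the event that a job arrives in round 1. In $b_3$, keep the event that jobs arrive in rounds 1 and 2 and the attempt in round 2 fails. This gives $b_2(v)+b_3(v)\ge\lambda^2\kappa^{-2}\omega_\theta(v/2)$ for small $v$. By \eqref{eq:omega}, $\m H$ dominates a positive multiple of $\nabla^2M(\theta)$.\qed

\subsection{Proof of Lemma~\ref{lem:est}}
Each of the $N$ rounds of a block contributes an independent matrix $\Sigma^{-1/2}\phi\phi\tp\Sigma^{-1/2}$, which is zero if no job arrives. Its mean is $\lambda\Id$ and its norm is at most $\sigma_0^{-2}$. Lemma~\ref{lem:chernoff} gives the bound on $\P(\cl E^c)$.

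Let $\m V=\sum\phi_t\phi_t\tp$ and $s=\sum(D(t)-\mu(\ip{\phi_t}{\theta^*}))\phi_t$, with sums over the samples used for $\hat\theta$. Whether a round is used is known before its outcome is seen. On $\cl E$, the first-order condition for the MLE and $\dot\mu\ge1/\kappa$ give $\|\hat v\|_{\m V}^2\le\kappa\ip s{\hat v}$. Since $\m V\succeq\m V_0$ on $\cl E$,
\[
\|\hat v\|_{\m V_0}^2\le\|\hat v\|_{\m V}^2\le\kappa^2\|s\|_{\m V^{-1}}^2\le2\kappa^2\|s\|_{(\m V+\m V_0)^{-1}}^2.
\]
From $\m V\preceq T\,\Id$ and $N\ge\gamma\eps T/256$, we get $\log(\det(\m V+\m V_0)/\det\m V_0)\le d\Lambda$. Lemma~\ref{lem:self} gives the tail bound.

As $d\Lambda\ge1$, the tail bound implies $\P(\cl E,\ \|\hat v\|_\Sigma^2/r_T^2>1/4+u/2)\le e^{-u}$. The exponential moment is therefore at most $2e^{1/4}\le3$. The proof for $\tilde\theta$ is the same, with the samples of block 1.\qed

\subsection{Proof of Lemma~\ref{lem:eff}}
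Write $\theta=\theta^*$. By Lemma~\ref{lem:est}, both $\tilde\theta-\theta$ and $\hat v$ are $O_P(T^{-1/2})$.

\emph{Step 1: the estimates in \eqref{eq:design} are consistent.} Given $\tilde\theta$, the quantity $\hat L(z)$ is an average of $\lfloor N/n_T\rfloor$ i.i.d.\ variables in $[0,n_T]$. By coupling the service outcomes under $\tilde\theta$ and $\theta$, their mean is within $n_T^2\|\tilde\theta-\theta\|$ of $F_{n_T}+\cl R_{n_T}(\tilde\theta-\theta+\delta_Tz)$. This bias and the sampling error are both $O_P(T^{-1/2}\log^2T)=o_P(\delta_T^2)$. Proposition~\ref{prop:curv}(ii) gives
\[
\hat L(z)=F_{n_T}+\tfrac12\delta_T^2\|z\|_{\m H}^2+o_P(\delta_T^2),
\]
so $\hat{\m H}\to\m H$ in probability. By the law of large numbers, $\hat{\m I}_0$ converges in probability to
\[
\m I_0=\frac{\gamma\eps\lambda}{128K}\,\E\sum_a\dot\mu(\ip{\phi(X,a)}\theta)\,\phi(X,a)\phi(X,a)\tp\succ0.
\]
For a bounded integrand, the sampling error on one cell has standard deviation $\cl O(\sqrt{\cl D(\text{cell})/N})$. There are at most $\sqrt T$ cells, so by the Cauchy--Schwarz inequality these standard deviations add up to $\cl O(T^{-1/4})$. The integrands are also Lipschitz in the parameter. Hence
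\[
\sup_{w\in\cl W_T}\Big(|\hat\rho(w)-\rho_\theta(w)|+\|\hat{\m I}(w)-\m I_\theta(w)\|\Big)=o_P(1).
\]

\emph{Step 2: the design is nearly optimal.} Let $w$ be feasible in \eqref{eq:cstar} and let $\eta\in(0,1)$. The design $w'=(1-\eta)w+\eta w_\theta$ has load below one, and $\m I_\theta(w')\succeq(1-\eta)\m I_\theta(w)$. Average $w'$ over each cell with respect to $\cl D$. This changes its load and information by $o(1)$, because the cells shrink and the integrands are uniformly continuous in the features. The averaged design is therefore feasible in \eqref{eq:design} with probability tending to one.

Put $\m M_T=\m I_0+(1-\gamma)\m I_\theta(\hat w)$. Step 1 gives $\rho_\theta(\hat w)\le1+o_P(1)$ and
\[
\tr(\m H\m M_T^{-1})\le\frac{\tr(\m H\,\m I_\theta(w)^{-1})}{(1-\gamma)(1-\eta)}+o_P(1).
\]
The left side is bounded, because $\m M_T\succeq\m I_0$. Since $w$ and $\eta$ are arbitrary,
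\begin{equation}\label{eq:nearopt}
\limsup_T\tfrac12\E\tr(\m H\m M_T^{-1})\le C^*(\theta)/(1-\gamma).
\end{equation}

\emph{Step 3: the planned information is collected.} Let $\cl G$ be generated by the samples of block 1, the arrivals of block 2 and the simulation randomness. It determines $\hat w$. Consider Phase 2 without its early stop. Given $\cl G$, the numbers $\xi_t$ of attempts that arrive in successive rounds are i.i.d., with mean $\rho_\theta(\hat w)$ and variance at most $2\kappa^2$. Throughout the phase, the unfinished work of these jobs is at most
\[
1+T(\rho_\theta(\hat w)-1)^++2\max_{t\le\tau_2}\Big|\sum_{i=\tau_1}^t(\xi_i-\rho_\theta(\hat w))\Big|.
\]
This is $o_P(T)$ by Kolmogorov's maximal inequality. The queue length thus stays below $3N+o_P(T)$, and the early stop has vanishing probability. Moreover, all but $o_P(T)$ of the required attempts are carried out.

Let $\m J=\sum\dot\mu(\ip{\phi_t}\theta)\phi_t\phi_t\tp$, summed over the samples used for $\hat\theta$. A job with success probability $p$ needs $1/p$ attempts on average, and each contributes $p(1-p)\phi\phi\tp$. Chebyshev's inequality, applied to block 3 and to Phase 2, gives $\m J/T=\m M_T+o_P(1)$. Both matrices are bounded, so their difference also tends to zero in $L^1$.

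\emph{Step 4: the MLE is efficient.} Since $\|\theta\|<S$, the likelihood gradient vanishes at $\hat\theta$ with probability tending to one. In that case $s=\m J\hat v+\cl O(T\|\hat v\|^2)$, with $s$ as in the proof of Lemma~\ref{lem:est}. Hence $\sqrt T\hat v=\m M_T^{-1}s/\sqrt T+o_P(1)$, and we take
\[
Z_T=\frac1{2T}\,s\tp\m M_T^{-1}\m H\m M_T^{-1}s.
\]
The vector $s$ is a sum of martingale differences from rounds after those that generate $\cl G$. Thus $\E[ss\tp\mid\cl G]=\E[\m J\mid\cl G]$. By Step 3, $\E Z_T=\frac12\E\tr(\m H\m M_T^{-1})+o(1)$, and \eqref{eq:nearopt} finishes the proof.\qed

\section{Deferred proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:test}}
The KL divergence between Bernoulli laws with logits $z$ and $z'$ is at most $(z-z')^2/8$. Every attempt succeeds with probability at least $1/\kappa$, and every job departs at most once. The chain rule therefore gives
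\[
\mathrm{KL}(P\|P')\le\frac12\E_\theta\sum_{t<T}\ip{\phi_t}v^2\le\frac\kappa2\E_\theta\sum_{t<T}D(t)\ip{\phi_t}v^2\le\frac{\kappa\lambda KT}2\|v\|_\Sigma^2.
\]
Let $Z=(\log(dP/dP'))^+$. Then $\E_PZ\le\mathrm{KL}(P\|P')+1$. By Jensen's inequality,
\[
(P\wedge P')(G)=\E_P[e^{-Z}\m 1_G]\ge P(G)\,e^{-\E_PZ/P(G)}\ge\tfrac12e^{-2\E_PZ}.\qed
\]

\subsection{Proof of Lemma~\ref{lem:quad}}
We use $G_\pi$ and $q_\pi$ from Appendix~\ref{app:curv}. Let $m$ be the least-norm minimizer of the convex quadratic $q_\pi$ on the ball $\|u\|\le\delta$. It is a Borel function of $\nabla L_\pi(\theta)$.

If $G_\pi\ge2\|\m H_n\|\delta^2$ on the whole ball, the claim is immediate. Otherwise $G_\pi(0)=\cl O(\delta)$, because the functions $G_\pi$ share a Lipschitz constant. Then \eqref{eq:rigid} gives $G_\pi=q_\pi+o(\delta^2)$ on the ball, uniformly in $\pi$. In particular, $q_\pi(m)\ge-o(\delta^2)$. The first-order condition at $m$ gives $q_\pi(u)\ge q_\pi(m)+\frac12\|u-m\|_{\m H_n}^2$ on the ball, and the claim follows.\qed

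\subsection{Proof of Lemma~\ref{lem:info}}
For a set $U$ of contexts, let
\[
n_a(U)=\E_\vartheta\sum_{t<T}\m 1\{x_t\in U,\ a_t=a\}\,p_\vartheta(x_t,a),
\]
with the sum over nonempty rounds. This is the expected number of jobs with context in $U$ that depart from server $a$. A job must arrive before it departs, so $\sum_an_a\le\lambda T\cl D$ as measures. Hence $n_a(dx)=\lambda T\,w(a|x)\,\cl D(dx)$ for some $w\ge0$ with $\sum_aw(a|x)\le1$.

Counting departures, attempts and information in turn gives
\[
\lambda T\,\E\Big[1-\sum_aw(a|X)\Big]=\lambda+\E_\vartheta Q(T),\qquad \rho_\vartheta(w)\le1,\qquad \m I_\vartheta(w)=\m J_T(\vartheta)/T.
\]
The second relation holds because there is at most one attempt per round. The third uses $\dot\mu=\mu(1-\mu)$.

Put $\eta=\|\vartheta-\theta\|+(1+\E_\vartheta Q(T))/T$. Assign the missing mass of $w$ to server 1 and replace $\vartheta$ by $\theta$. This changes the load and the information by $\cl O(\eta)$. Since $\rho_\theta(w_\theta)<1$, mixing in an $\cl O(\eta)$ share of $w_\theta$ restores a load of at most one. The information again changes by $\cl O(\eta)$.\qed

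\section{Auxiliary lemmas}

\begin{lemma}[Alexandrov's theorem; {\citealp[Section 6.4]{eg}}]\label{lem:alex}
Let $f$ be a finite convex function on an open convex subset of $\R^d$. At almost every $\theta$, there are a vector $\nabla f(\theta)$ and a symmetric matrix $\nabla^2f(\theta)$ such that $f(\theta+v)=f(\theta)+\ip{\nabla f(\theta)}v+\frac12v\tp\nabla^2f(\theta)v+o(\|v\|^2)$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound; \citealp{tropp}]\label{lem:chernoff}
Let $\m A_1,\dots,\m A_N$ be independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\sum_i\E\m A_i\succeq a\,\Id$. Then $\sum_i\m A_i\succeq(a/2)\Id$ with probability at least $1-de^{-a/(8b)}$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1]{aps}}]\label{lem:self}
Let $\phi_t$ be predictable vectors and let $y_t$ be conditionally centered Bernoulli variables. Put $s=\sum_{t\le T}y_t\phi_t$ and $\m V=\sum_{t\le T}\phi_t\phi_t\tp$. For any deterministic $\m V_0\succ0$ and $u\ge0$, with probability at least $1-e^{-u}$,
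\[
\|s\|_{(\m V+\m V_0)^{-1}}^2\le\frac14\log\frac{\det(\m V+\m V_0)}{\det\m V_0}+\frac u2.
\]
\end{lemma}

\begin{lemma}[van Trees inequality; see \citealp{gl}]\label{lem:vt}
Let $u\in\R^d$ have a smooth, compactly supported density with finite Fisher information $\m J_0$. Suppose that the data have a positive likelihood whose logarithm is continuously differentiable in $u$ with bounded gradient, and let $\m J(u)$ be its Fisher information. Then every bounded estimator $m$ satisfies
\[
\E[(m-u)(m-u)\tp]\succeq(\E\m J(u)+\m J_0)^{-1}.
\]
\end{lemma}

\end{document}
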